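# Truncated Kernel Regression at High Confidence: Exact Tails and the Loss of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun, Cutkosky and Orabona proved that a truncated, randomized version of kernel ridge regression has expected excess risk $O(n^{-2\beta/(2\beta+b)})$. This includes the hard regime $2\beta+b<1$, where the known high-probability rate was $n^{-2\beta}$. We show that their algorithm does not keep this gain with high probability, and we determine how much of it survives at each confidence level. The price of confidence $1-\delta$ is a factor $\delta^{-b(1-2\beta)/(2\beta+b)}$, until the rate has returned to $n^{-2\beta}$. The lower bound uses noiseless binary labels. It holds simultaneously for the truncation of every kernel expansion whose training error is at most that of the zero function. Truncated ridge regression matches it up to constants, while other estimators pay only an additive $\ln(1/\delta)/n$. We also show that the low noise rates of Jun et al. are minimax optimal in expectation at every level of the Bayes risk.

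## 1 Introduction

In nonparametric least squares regression, one observes i.i.d. pairs $S=\{(x_t,y_t)\}_{t=1}^n$ from an unknown distribution $\rho$ on $\mathbb X\times[-1,1]$. The aim is to find a predictor $g$ with small excess risk
$$\mathcal E(g):=\mathcal R(g)-\mathcal R(f_\rho),\qquad \mathcal R(g):=\mathbb E\,(g(x)-y)^2,\qquad f_\rho(x):=\mathbb E[y\mid x].$$
For methods based on a reproducing kernel Hilbert space (RKHS), the difficulty of this task is usually described by a source exponent $\beta$ and an eigenvalue exponent $b$.

In the *hard regime* $2\beta+b<1$, Lin et al. (2018) proved that kernel ridge regression (KRR) has excess risk at most $n^{-2\beta}$ with probability $1-\delta$, up to powers of $\ln(n/\delta)$. Jun et al. (2019) improved the rate to $n^{-2\beta/(2\beta+b)}$. Their algorithm, KTR³, runs KRR on a random prefix of the sample and truncates the result to the range of the labels.

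Their guarantee is in expectation, and Markov's inequality turns it into a confidence bound at the cost of a factor $1/\delta$. The proof is an online-to-batch conversion with bounded losses, so one might expect a martingale inequality to reduce this cost to $\ln(1/\delta)$.

We show that no such improvement is possible, and we find the true cost. In the hard regime, the best guarantee at confidence $1-\delta$ has order
$$n^{-\frac{2\beta}{2\beta+b}}\;\delta^{-\frac{b(1-2\beta)}{2\beta+b}},$$
as long as this is below $n^{-2\beta}$. If $b\ge 1/4$, nothing of the improvement over $n^{-2\beta}$ is left at $\delta=1/n$. Removing the noise does not help. Neither does removing the randomization, letting an oracle tune the regularization, or replacing KRR by gradient descent. We also answer the question of Jun et al. on lower bounds for problems with zero Bayes risk.

The main proof rests on one observation: truncation makes a rare, very large prediction harmless at test time, but not at training time. We build a problem on which every way of accommodating such a training point damages the predictions elsewhere.

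Section 2 fixes the setting. Section 3 states the results and proves the lower bound. Section 4 compares them with earlier work, Section 5 gives an example, and Section 6 lists open problems. The remaining proofs are in the Appendix.

## 2 Setting and Notation: Problem Classes and Confidence Levels

A *problem* consists of a compact set $\mathbb X\subset\mathbb R^d$, a Mercer kernel $K$ on it, and a distribution $\rho$. The learner knows $\mathbb X$ and $K$. We write $\|\cdot\|$ for the norm of the RKHS $\mathcal H_K$ and $\|\cdot\|_\rho$ for that of $L^2(\rho_{\mathbb X})$, so that $\mathcal E(g)=\|g-f_\rho\|_\rho^2$. The integral operator is $L_Kf=\int K(\cdot,x)f(x)\,d\rho_{\mathbb X}(x)$. It has the same nonzero eigenvalues $\lambda_i$ as the covariance operator $\Sigma$ on $\mathcal H_K$, defined by $\langle f,\Sigma f\rangle=\|f\|_\rho^2$.

Fix $0<\beta<1/2$ and $0<b\le1$. We use the assumptions of Jun et al. with their constants normalized to one.

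**Assumption 1 (Boundedness).** $K(x,x)\le1$ for all $x$, and $|y|\le 1$.

**Assumption 2 (Source Condition).** $f_\rho$ is in the range of $L_K^\beta$, and $\|L_K^{-\beta}f_\rho\|_\rho\le1$.

**Assumption 3 (Eigenvalue Decay).** $\operatorname{Tr}[L_K^b]\le1$.

For $\sigma\in[0,1]$, let $\mathcal P_\sigma$ be the class of problems that satisfy these assumptions and have Bayes risk $\mathcal R(f_\rho)\le\sigma^2$. The guarantee of an algorithm $\mathcal A$ at confidence $1-\delta$ is
$$\operatorname{Err}_{n,\delta}(\mathcal A,\sigma):=\inf\Big\{\epsilon:\ \sup_{\mathcal P_\sigma}\ \mathbb P\big(\mathcal E(\mathcal A(S))>\epsilon\big)\le\delta\Big\}.$$
If a predictor randomizes afresh at each test point, its excess risk includes the average over that randomization.

The constants $c,C>0$, and those hidden in $\asymp$, depend only on $\beta$ and $b$ and may change between occurrences. We set
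$$\gamma:=2\beta,\qquad \epsilon_n:=n^{-\frac{\gamma}{\gamma+b}},\qquad r_n(\sigma):=\min\Big\{(\sigma^2/n)^{\frac{\gamma}{\gamma+1}}+n^{-\gamma},\ \epsilon_n\Big\},\qquad \kappa:=\frac{\gamma+b}{b(1-\gamma)}.$$
Corollary 1(i) of Jun et al. says that tuned KTR³ has expected excess risk $O(r_n(\sigma))$ on $\mathcal P_\sigma$. In the hard regime, $r_n(\sigma)=\epsilon_n$ for all $\sigma$.

## 3 The Tail of Fit-Then-Truncate Algorithms

Let $T(z)=\max\{-1,\min\{1,z\}\}$, and let $S_t$ consist of the first $t$ samples. Define
$$f_{t,\lambda}:=\operatorname*{argmin}_{f\in\mathcal H_K}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^t(f(x_i)-y_i)^2 .$$
Truncated KRR returns $T\circ f_{n,\lambda}$. KTR³ returns $T\circ f_{t,\lambda}$ with $t$ uniform on $\{0,\dots,n-1\}$, drawn either once or for each test point.

Our lower bound concerns the much larger set
$$\mathcal F(S_t):=\Big\{f\in\operatorname{span}\{K(x_i,\cdot)\}_{i\le t}\ :\ \sum_{i\le t}(f(x_i)-y_i)^2\le\sum_{i\le t}y_i^2\Big\}.$$
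It contains the whole ridge path and its limit at $\lambda=0$. It also contains the outputs of gradient descent with a stable step size, spectral cut-off, iterated ridge regression, and Nyström KRR with centers from the sample.

A *fit-then-truncate algorithm* predicts with $T\circ f_t$ for some $f_t\in\mathcal F(S_t)$. The index $t\le n$ is drawn independently of the data, once or for each test point, with $\mathbb P(t\ge n/2)\ge1/3$. Truncated KRR and both forms of KTR³ are of this type.

The tails are described by the functions
$$\Psi_n(\epsilon,\lambda):=\min\Big\{1,\frac{\lambda^{\gamma}}{\epsilon}\Big\}^{\frac1{1-\gamma}}e^{-n\epsilon^{1/\gamma}},\qquad \Psi_n(\epsilon):=\Psi_n\big(\epsilon,(n\epsilon)^{-1/b}\big)=\min\Big\{1,\frac{\epsilon_n}{\epsilon}\Big\}^{\kappa}e^{-n\epsilon^{1/\gamma}} .$$
Theorem 1 is our main result, and Theorem 2 shows that it is tight.

**Theorem 1.** Let $1/n\le\epsilon\le c$.

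(i) There is a problem in $\mathcal P_0$, with finite $\mathbb X$ and labels in $\{0,1\}$, on which the following holds with probability at least $c\,\Psi_n(C\epsilon)$:
$$\mathcal E(T\circ f)\ge\epsilon\qquad\text{for all } t\in[n/2,n]\text{ and all } f\in\mathcal F(S_t).$$

(ii) For each $\lambda>0$ there is such a problem on which, with probability at least $c\,\Psi_n(C\epsilon,\lambda)$, we have $\mathcal E(T\circ f_{t,\lambda})\ge\epsilon$ for all $t\in[n/2,n]$.

**Theorem 2.** Take any problem in $\mathcal P_\sigma$, any $\lambda>0$ and any $\epsilon\ge\lambda^\gamma$.

(i) If $\epsilon\ge\lambda^{-b}/n$, then $\mathbb P\big(\mathcal E(T\circ f_{n,\lambda})>C\epsilon\big)\le C\,\Psi_n(\epsilon,\lambda)$.

(ii) If $\lambda\ge1/n$ and $\epsilon\ge\sigma^2/(\lambda n)$, the same bound holds for $\frac1n\sum_{t=0}^{n-1}\mathcal E(T\circ f_{t,\lambda})$. This is the excess risk of KTR³ randomized at each test point.

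The next theorem gives the benchmark for arbitrary algorithms.

**Theorem 3.** Let $n\ge C$, $e^{-n}\le\delta\le c$ and $\sigma\in[0,1]$. Every algorithm $\mathcal A$ satisfies
$$\sup_{\mathcal P_\sigma}\mathbb E\,\mathcal E(\mathcal A(S))\ge c\,r_n(\sigma),\qquad \operatorname{Err}_{n,\delta}(\mathcal A,\sigma)\ge c\Big(r_n(\sigma)+\frac{\ln(1/\delta)}n\Big).$$
Moreover, some algorithm has $\operatorname{Err}_{n,\delta}(\mathcal A,\sigma)\le C(\epsilon_n+\ln(1/\delta)/n)$.

Inverting the tail bounds gives the exact rate in $n$, $\delta$ and $\sigma$.

**Corollary 1.** Let $n\ge C$, $e^{-n}\le\delta\le c$ and $\sigma\in[0,1]$, and put $\delta_n:=\min\{1,n^\gamma\epsilon_n\}^\kappa$. With the infimum taken over fit-then-truncate algorithms,
$$\inf_{\mathcal A}\operatorname{Err}_{n,\delta}(\mathcal A,\sigma)\asymp r_n(\sigma)+q_n(\delta),\qquad q_n(\delta):=\begin{cases}\epsilon_n\,\delta^{-1/\kappa}, & \delta\ge\delta_n,\\[4pt] \Big(\dfrac{\ln(e\delta_n/\delta)}{n}\Big)^{\gamma}, & \delta<\delta_n.\end{cases}$$

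The polynomial tail also occurs on a problem that does not change with $n$, and for training losses other than the square.

**Corollary 2.** (i) For each $r\in(2\beta,1)$ there are a single problem in $\mathcal P_0$ and a constant $C_r$ such that, for all large $n$,
$$\mathbb P\Big(\inf_{\lambda>0}\mathcal E(T\circ f_{n,\lambda})\ge n^{-r}\Big)\ge n^{-C_r}.$$

(ii) Let $\phi$ be convex and even, with $\phi(0)=0<\phi(1)$. Replace the square by $\phi$ on both sides of the inequality defining $\mathcal F(S_t)$. Then, for $1/n\le\epsilon\le c\,n^{-2\gamma/(1+\gamma)}$, Theorem 1(i) holds with probability at least $c\,\Psi_n(C\epsilon)/(n\epsilon)$.

These results have the following consequences.

- In the hard regime, $\delta_n=n^{-\frac{\gamma(1-\gamma-b)}{b(1-\gamma)}}$. At confidence $1-\delta_n$, the best fit-then-truncate rate is $n^{-2\beta}$, while the minimax rate is still $\epsilon_n$. We have $\delta_n\ge1/n$ exactly when $b\ge\gamma(1-\gamma)$, which covers every $b\ge1/4$.
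- The tuning $\lambda=n^{-1/(2\beta+b)}$, which is optimal in expectation, has a heavier tail. In the hard regime, the worst-case probability that truncated KRR exceeds $A\epsilon_n$ is $\asymp A^{-1/(1-2\beta)}$ for $1\le A\le n^{-2\beta}/\epsilon_n$.
- When $2\beta+b\ge1$, the low noise acceleration does survive. The exact rate for this class of algorithms is $r_n(\sigma)+(\ln(1/\delta)/n)^{2\beta}$.
- When $\beta+b<1/2$, the threshold $n^{-2\gamma/(1+\gamma)}$ is polynomially larger than $\epsilon_n$. So training with the Huber loss or the absolute loss also leaves a polynomial tail.

### 3.1 Proof of Theorem 1

The target will be the indicator of one point, the *anchor*. A function of small norm fits the anchor and makes a large error at one rare point. When that point is sampled, the learner must either give up the anchor or cancel the error with another coordinate. This coordinate also acts on many *satellite* points, and a kernel expansion cannot correct it at satellites that were not sampled. For $\epsilon\ll n^{-\gamma}$ a single rare point is enough. For larger $\epsilon$ we use a *chain* of them to keep the kernel bounded.

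**Parameters.** Let $m=\lceil256n\epsilon\rceil$ and $u=m/n\in[256\epsilon,257\epsilon]$. Put $\lambda'=(2m)^{-1/b}$ for part (i) and $\lambda'=\lambda/8$ for part (ii). Define $c_0\in(0,1)$ by $\sqrt2\,c_0^{\gamma/2}=1-2^{-(1-\gamma)/2}$, and set
$$M_0=c_0u^{1-1/\gamma},\qquad k=\frac{16m}{M_0}=\frac{16}{c_0}\,nu^{1/\gamma},\qquad J=\max\{1,\lceil\log_2k\rceil\},$$
$$M_j=4^jM_0\ \ (j<J),\qquad M_J=\max\Big\{4^JM_0,\frac u{\lambda'}\Big\},\qquad w_j=\frac u8\,2^{-j}\Big(\frac{M_0}{M_j}\Big)^{\frac\gamma{1-\gamma}}\ \ (0\le j\le J).$$
For $1\le j\le J$, let
$$k_j=\lceil2^{-j}k\rceil,\qquad A_j=\sqrt{2^{j+1}m/k_j},\qquad p_j=w_j/A_j^2 .$$
Then $k_J=1$ and
$$p_j=\frac{\pi_jk_j}n,\qquad\text{where}\quad \pi_j:=\frac{4^{-j}}{16}\Big(\frac{M_0}{M_j}\Big)^{\frac\gamma{1-\gamma}}\le1 .$$
If $k\le1$, then $J=k_1=1$. If $k>1$, then $2^{-j}k>1/2$ for $j\le J$, so $k_j\le2^{1-j}k$. Since $1/n\le\epsilon\le c$, in both cases
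$$\bar k:=\sum_{j=1}^Jk_j\le\sum_{j=1}^Jjk_j\le1+4k\le\frac n4,\qquad \bar p:=\sum_{j=1}^Jp_j\le\frac{\bar k}n\le\frac14.\tag{1}$$

**The problem.** A function $f\in\mathcal H_K$ has coordinates $\theta_0,\dots,\theta_J,v_1,\dots,v_m$ and norm
$$\|f\|^2=\sum_{j=0}^JM_j\theta_j^2+\frac{M_J}m\sum_{i=1}^mv_i^2 .$$
Its values and the distribution $\rho$ are as follows.

| point | value of $f$ | mass | label |
|---|---|---|---|
| anchor $z_0$ | $\theta_0$ | $u/8$ | $1$ |
| chain point $z_j$, $1\le j\le J$ | $A_j(\theta_j-\theta_{j-1})$ | $p_j$ | $0$ |
| satellite $s_i$, $1\le i\le m$ | $\theta_J+v_i$ | $1/(8n)$ | $0$ |
| null point $o$ | $0$ | the rest | $0$ |

The values of $f$ determine its coordinates, so this defines an RKHS. For part (ii), delete the satellites and the coordinates $v_i$, and give the freed mass to $o$.

**Lemma 1.** The problem belongs to $\mathcal P_0$.

*Proof.* The labels are deterministic, so the Bayes risk is zero.

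*Boundedness.* $K(x,x)$ is the squared norm of the evaluation functional at $x$. Thus $K(o,o)=0$, and $K(z_0,z_0)=1/M_0\le1$ for small $\epsilon$. For the other points,
$$K(z_j,z_j)\le\frac{2A_j^2}{M_{j-1}}=\frac{2^{-j}k}{k_j}\le1,\qquad K(s_i,s_i)=\frac{1+m}{M_J}\le1,$$
where we used $M_J\ge kM_0=16m$.

*Eigenvalue decay.* For any orthonormal basis $(e)$ of $\mathcal H_K$, Jensen's inequality gives
$$\operatorname{Tr}[L_K^b]=\sum_e\langle e,\Sigma^be\rangle\le\sum_e\|e\|_\rho^{2b}.$$
Take the normalized coordinate vectors. For the coordinate $\theta_j$, the value of $\|e\|_\rho^2$ is $(w_j+w_{j+1})/M_j$ if $j<J$, and at most $(w_J+u/8)/M_J$ if $j=J$. Both are at most $4^{-j}u^{1/\gamma}/c_0$, so these vectors contribute at most $1/2$ for small $\epsilon$. For the coordinate $v_i$, present only in part (i), we have $\|e\|_\rho^2=u/(8M_J)\le(2m)^{-1/b}$. These $m$ vectors also contribute at most $1/2$.

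*Source condition.* For $j<J$, let $g_j$ have $\theta_j=1$ and all other coordinates zero. Let $g_J$ have $\theta_J=1$, all $v_i=-1$, and all other coordinates zero. Then
$$f_\rho=\sum_{j=0}^Jg_j,\qquad \|g_j\|_\rho^2\le2w_j,\qquad \|g_j\|^2\le2M_j.$$
Hölder's inequality in the eigenbasis of $L_K$ gives
$$\|L_K^{-\beta}g_j\|_\rho^2\le\|g_j\|_\rho^{2(1-\gamma)}\|g_j\|^{2\gamma}\le2w_j^{1-\gamma}M_j^\gamma\le2c_0^\gamma\,2^{-j(1-\gamma)} .$$
By the triangle inequality and the choice of $c_0$, we get $\|L_K^{-\beta}f_\rho\|_\rho\le1$. ∎

Let $n'=\lceil n/2\rceil$. Define $\Omega$ as the event that both of the following hold:

(a) Each chain point $z_j$ occurs exactly $k_j$ times among the first $n'$ samples.

(b) At most $m/2$ of the $n$ samples fall on the anchor or on a satellite.

**Lemma 2.** $\mathbb P(\Omega)\ge c\,\Psi_n(C\epsilon,\lambda')$.

*Proof.* By (1), $n'-\bar k\ge n/4$ and $(1-\bar p)^n\ge e^{-2\bar k}$. So the probability of (a) is
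$$\frac{n'!}{(n'-\bar k)!}\,(1-\bar p)^{n'-\bar k}\prod_{j=1}^J\frac{p_j^{k_j}}{k_j!}\ \ge\ e^{-2\bar k}\prod_{j=1}^J\Big(\frac{np_j}{4k_j}\Big)^{k_j}\ \ge\ e^{-4\bar k}\prod_{j=1}^J\pi_j^{k_j}.$$
For $j<J$ we have $\pi_j\ge e^{-Cj}$. Since $M_0/M_J\ge c_04^{-J}\min\{1,\lambda'u^{-1/\gamma}\}$, we also have
$$\pi_J\ge e^{-CJ}\min\{1,(\lambda')^\gamma/u\}^{1/(1-\gamma)} .$$
Using $k_J=1$ and (1), the probability of (a) is at least
$$e^{-C(1+4k)}\min\{1,(\lambda')^\gamma/u\}^{1/(1-\gamma)}\ge c\,\Psi_n(C\epsilon,\lambda').$$

Now condition on the positions and identities of all chain points in the sample. Each remaining sample is the anchor or a satellite with probability at most $(u/4)/(1-\bar p)\le u/3$. The expected number of such samples is at most $m/3$. By Markov's inequality, (b) has conditional probability at least $1/3$. ∎

*Proof of Theorem 1.* Lemma 2 and the definition of $\lambda'$ give the stated probabilities, after adjusting the constants. It remains to bound the excess risk on $\Omega$.

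Let $t\ge n/2$ and $f\in\mathcal F(S_t)$. By (b), $\sum_{i\le t}y_i^2\le m/2$. Keeping only the chain points in the training error of $f$, we get
$$\sum_{j=1}^J2^{j+1}m\,(\theta_j-\theta_{j-1})^2=\sum_{j=1}^Jk_jf(z_j)^2\le\frac m2 .$$
The Cauchy–Schwarz inequality and $\sum_{j\ge1}2^{-j}=1$ then give
$$|\theta_J-\theta_0|\le1/2.\tag{2}$$

*Part (i).* If $\theta_0\le3/4$, the anchor alone contributes at least $\frac1{16}\cdot\frac u8\ge\epsilon$ to $\mathcal E(T\circ f)$. Otherwise, (2) gives $\theta_J>1/4$. The function $K(x,\cdot)$ has $v_i=0$ unless $x=s_i$. Since $f$ is a kernel expansion on the sample, $f(s_i)=\theta_J>1/4$ at every satellite that was not sampled. By (b) there are at least $m/2$ of these, and they contribute at least $\frac1{16}\cdot\frac u{16}\ge\epsilon$.

*Part (ii).* Comparing $f_{t,\lambda}$ with the zero function shows that $f_{t,\lambda}\in\mathcal F(S_t)$ and $\lambda\|f_{t,\lambda}\|^2\le u/2$. As $M_J\ge8u/\lambda$, this forces $|\theta_J|\le1/4$. Then (2) gives $\theta_0\le3/4$, and the anchor again contributes at least $\epsilon$. ∎

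## 4 Detailed Comparison with Previous Results

**High-probability bounds in the hard regime.** Steinwart et al. (2009) obtain the rate $\epsilon_n$ for truncated KRR with exponential tails, assuming a sup-norm interpolation inequality on $\mathcal H_K$. Pillaud-Vivien et al. (2018), Fischer and Steinwart (2020) and Zhang et al. (2023) reach this rate with untruncated methods under related embedding conditions. Corollary 2(i) shows that, for truncated KRR, some extra condition is necessary for exponential tails, although none is needed in expectation. Corollary 1 shows that the exponent $2\beta$ in the bound of Lin et al. (2018) cannot be improved by truncating their estimators, if the dependence on $1/\delta$ is to remain polylogarithmic.

**Optimality in expectation without optimality in deviation.** The closest result is that of Mourtada et al. (2021). They show that truncated linear least squares has expected excess risk $O(d/n)$, yet has constant excess risk with constant probability. Audibert (2007) found a similar effect for progressive mixture rules. In both works the comparator is the best element of a misspecified class, and negative values of the excess risk offset the large ones. Here the comparator is $f_\rho$, so this mechanism is unavailable.

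With a nonnegative risk, Aden-Ali et al. (2023) construct a one-inclusion graph classifier for which Markov's inequality is tight. Our bound covers a whole class of standard estimators, and its exponent lies strictly beyond Markov's. Polynomial tails in regression also arise from heavy-tailed noise (Mollenhauer et al., 2025) and from interpolating noisy labels (Zhu and Lu, 2026). Theorem 1 has no noise and allows any regularization.

Rare points of high leverage are a known device in lower bounds for linear predictors (Shamir, 2015; Vaškevičius and Zhivotovskiy, 2023). Our additions are the satellites, which make the damage survive truncation for every tuning, and the chain, which gives the correct exponential factor.

**Minimax bounds.** The lower bound of Caponnetto and De Vito (2007) assumes $f_\rho\in\mathcal H_K$ and a fixed noise level. For noiseless data and a given kernel, Long et al. (2024) prove the lower bound $\lambda_{n+1}^{2\beta}$ over the source ball. Under Assumption 3 this is at most $n^{-2\beta/b}$. Theorem 3 also takes the worst case over kernels, and it matches Jun et al. for every $\sigma$.

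The tools for Theorem 3 are standard. Its lower bound is Assouad's argument on orthogonal atoms, in the spirit of Srebro et al. (2010). Its upper bound, like part of the proof of Theorem 2, uses a PAC-Bayes inequality (Catoni, 2004; Zhang, 2006) with Gaussian comparison measures (Kakade and Ng, 2004). Van der Hoeven et al. (2023) give related high-probability bounds in finite dimension. The new step in Theorem 2 is Lemma 4.

## 5 A Worked Example

Take $\beta=1/4$ and $b=1/6$, the exponents of the hard experiment of Jun et al. Then $\epsilon_n=n^{-3/4}$, $\kappa=8$ and $\delta_n=n^{-2}$. The theorems give the following worst-case orders, with or without noise.

| method | error at confidence $1-\delta$ | range of $\delta$ |
|---|---|---|
| truncated KRR, tuned for expectation | $n^{-3/4}\delta^{-1/2}$ | $n^{-1/2}\le\delta\le c$ |
| best fit-then-truncate algorithm | $n^{-3/4}\delta^{-1/8}$ | $n^{-2}\le\delta\le c$ |
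| best algorithm | $n^{-3/4}+\ln(1/\delta)/n$ | $e^{-n}\le\delta\le c$ |

The first two rows reach the older rate $n^{-1/2}$ at the left end of their ranges. The spline kernel used in that experiment satisfies an embedding condition, so the experiment is not a worst case.

## 6 Discussion and Open Problems

For $0<\beta<1/2$ and $b>0$, the in-expectation rates of Jun et al. cannot be improved at any noise level. Their improvement in the hard regime disappears at polynomially small failure probabilities, for every fit-then-truncate algorithm.

The remedy is to leave this class. The estimator of Theorem 3 truncates inside the training loss, but we do not know how to compute it efficiently. Standard confidence boosting over disjoint subsamples (Hsu and Sabato, 2016) is efficient, at the cost of replacing $n$ by $n/\ln(1/\delta)$.

Our kernels are built for the purpose. It remains open whether the same tails occur for a standard kernel, such as the Gaussian, under a suitable input distribution. Our bounds also leave a gap in the dependence on $\delta$ for unrestricted algorithms when $2\beta+b>1$ and $\sigma$ is small. Finally, we have no upper bound matching Corollary 2(ii).

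## Appendix A. Auxiliary Lemmas

Write $P_n$ for the sample average, and set
$$\zeta=y-f_\rho(x),\qquad \ell_g(x,y)=(g(x)-y)^2-\zeta^2,\qquad D^\star=\min_{f\in\mathcal H_K}\ \lambda\|f\|^2+P_n\ell_f .$$
Then $\mathbb E\ell_g=\mathcal E(g)$, and the minimum is attained at $f_{n,\lambda}$.

For $\mu>0$, let $h_\mu=(L_K+\mu)^{-1}L_Kf_\rho\in\mathcal H_K$. Let $a_i$ be the coefficients of $f_\rho$ in the eigenbasis of $L_K$. Since $\mu/(\lambda_i+\mu)\le(\mu/\lambda_i)^\gamma$, Assumption 2 gives
$$\mu\|h_\mu\|^2+\|h_\mu-f_\rho\|_\rho^2=\sum_i\frac{\mu a_i^2}{\lambda_i+\mu}\le\mu^\gamma.\tag{3}$$

**Lemma 3.** (a) If $X_i\in[0,B]$ are independent, then $\sum X_i\le2\sum\mathbb EX_i+B\eta$ with probability at least $1-e^{-\eta}$.

(b) Let $X=\ell_g$ with $|g|\le1$, or let $X$ be an average of such variables. Then $\mathbb Ee^{-X/32}\le e^{-\mathbb EX/64}$ and $\mathbb Ee^{X/32}\le e^{3\mathbb EX/64}$.

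*Proof.* For (a), use $e^z\le1+2z$ on $[0,1]$ and Markov's inequality. For (b), we have $|X|\le4$. The identity $\ell_g=(g-f_\rho)(g+f_\rho-2y)$ and Jensen's inequality give $\mathbb EX^2\le16\,\mathbb EX$. Now use $e^z\le1+z+z^2$ on $[-1,1]$. ∎

**Lemma 4.** If $\lambda^\gamma\le\epsilon\le1$, then $\mathbb P(D^\star>25\epsilon)\le e\,\Psi_n(\epsilon,\lambda)+2e^{-2n\epsilon}$.

*Proof.* We use two comparators, $h_\mu$ and $h_\nu$, where
$$\mu=(\lambda/\epsilon)^{1/(1-\gamma)},\qquad \nu=\epsilon^{1/\gamma}\ge\lambda.$$
By (3), both satisfy $\lambda\|h\|^2\le\epsilon$. Note that $\Psi_n(\epsilon,\lambda)=(\mu^\gamma/\epsilon)\,e^{-n\nu}$.

For either comparator, put $\Delta=h-f_\rho$, so that $\ell_h=\Delta^2-2\Delta\zeta$. Hoeffding's lemma gives $\mathbb E[e^{-\Delta\zeta-\Delta^2/2}\mid x]\le1$. Hence $P_n\ell_h\le2P_n\Delta^2+4\epsilon$ with probability at least $1-e^{-2n\epsilon}$. With $U=P_n\Delta_\mu^2$ and $V=P_n\Delta_\nu^2$, it follows that
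$$D^\star\le5\epsilon+2\min\{U,V\}$$
outside an event of probability $2e^{-2n\epsilon}$. It remains to bound $\mathbb P(U>\epsilon,\,V>10\epsilon)$.

If $n\nu\le1$, Markov's inequality and (3) give $\mathbb P(U>\epsilon)\le\mu^\gamma/\epsilon\le e\,\Psi_n(\epsilon,\lambda)$.

Suppose $n\nu>1$. By (3) and Assumption 1, $h_\nu(x)^2\le\epsilon/\nu$, and $\epsilon/\nu\ge1$. So each term $\Delta_\nu(x_i)^2/n$ of $V$ is at most $4\epsilon/(n\nu)\le4\epsilon$. Let $V'$ be $V$ without its first term. Since $\mathbb EV'\le\epsilon$, Lemma 3(a) gives $\mathbb P(V'>6\epsilon)\le e^{-n\nu}$. By exchangeability, and because $V'$ is independent of $x_1$,
$$\mathbb P(U>\epsilon,\,V>10\epsilon)\le\frac{\mathbb E[U\mathbf 1_{V>10\epsilon}]}\epsilon=\frac{\mathbb E[\Delta_\mu(x_1)^2\mathbf 1_{V>10\epsilon}]}\epsilon\le\frac{\mu^\gamma}\epsilon\,\mathbb P(V'>6\epsilon)\le\Psi_n(\epsilon,\lambda).\qquad∎$$

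We also need some Gaussian measures. Let $(e_j)$ be an orthonormal basis of $\mathcal H_K$ with $\Sigma e_j=\lambda_je_j$. For a real sequence $\xi$, let $G_\xi(x)=\sum_j\xi_je_j(x)$, set to zero where the series diverges, and let $g_\xi=T\circ G_\xi$. For $f\in\mathcal H_K$, define
$$\Pi=\bigotimes_jN\Big(0,\frac{16}{n\lambda}\Big),\qquad Q_f=\bigotimes_jN\Big(\langle f,e_j\rangle,\frac{16}{n(\lambda+\lambda_j)}\Big).$$
Since $\sum_je_j(x)^2\le1$, for each $x$ the series converges $Q_f$-almost surely. Its law is $N(f(x),W(x))$, where $W(x)=\frac{16}n\sum_j\frac{e_j(x)^2}{\lambda+\lambda_j}$ does not depend on $f$.

**Lemma 5.** We have
$$\mathbb EW(x)\le\frac{16}{n\lambda^b},\qquad \frac{32}n\mathrm{KL}(Q_f\|\Pi)\le\lambda\|f\|^2+\frac{16}{bn\lambda^b}.$$
Moreover, with probability at least $1-e^{-\eta}$, every distribution $Q$ satisfies
$$\tfrac12\,\mathbb E_Q\,\mathcal E(g_\xi)\le\mathbb E_QP_n\ell_{g_\xi}+\frac{32}n\big(\mathrm{KL}(Q\|\Pi)+\eta\big).\tag{4}$$

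*Proof.* The first bound follows from $\lambda_j/(\lambda+\lambda_j)\le(\lambda_j/\lambda)^b$ and Assumption 3. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(Q_f\|\Pi)\le\frac{n\lambda}{32}\|f\|^2+\frac12\sum_j\ln(1+\lambda_j/\lambda),$$
and $\ln(1+z)\le z^b/b$ yields the second bound. By Lemma 3(b) and Fubini's theorem,
$$\mathbb E_S\,\mathbb E_\Pi\exp\Big(\frac n{64}\mathcal E(g_\xi)-\frac n{32}P_n\ell_{g_\xi}\Big)\le1 .$$
Markov's inequality and the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^F$ give (4). ∎

## Appendix B. Proof of Theorem 2

Truncated predictors have excess risk at most $4$, so we may assume $\epsilon\le1$, and hence $\lambda\le1$. We apply Lemmas 3 and 5 with $\eta=2n\epsilon$.

We first check that failure probabilities of size $e^{-\eta}$ are affordable. We have $n\epsilon\ge\lambda^{-b}$ in part (i) and $n\epsilon\ge\lambda^{-(1-\gamma)}$ in part (ii). In both cases $e^{-n\epsilon}\le C\lambda^{\gamma/(1-\gamma)}$. Also $e^{-n\epsilon}\le e^{-n\epsilon^{1/\gamma}}$. Multiplying these bounds gives $e^{-\eta}\le C\,\Psi_n(\epsilon,\lambda)$. By Lemma 4, we may therefore also assume $D^\star\le25\epsilon$.

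*Part (i).* Truncation does not increase the square loss, and it caps that loss at $4$. Hence, for every $f\in\mathcal H_K$,
$$\mathbb E_{Q_f}\ell_{g_\xi}(x,y)\le\ell_f(x,y)+\min\{4,W(x)\}.$$
Lemmas 3(a) and 5 give $P_n\min\{4,W\}\le40\epsilon$ with probability at least $1-e^{-\eta}$. Apply (4) with $Q=Q_f$ and $f=f_{n,\lambda}$ to get
$$\tfrac12\,\mathbb E_{Q_f}\mathcal E(g_\xi)\le D^\star+C\epsilon\le C\epsilon.$$
Since $T$ is $1$-Lipschitz, $\mathcal E(T\circ f)\le2\,\mathbb E_{Q_f}\mathcal E(g_\xi)+2\,\mathbb EW\le C\epsilon$.

*Part (ii).* Following Jun et al., we use Theorem 1 of Zhdanov and Kalnishkan (2013). It states that there are numbers $d_t\in[0,K(x_t,x_t)]$ with
$$\frac1n\sum_{t=1}^n\frac{(f_{t-1,\lambda}(x_t)-y_t)^2}{1+d_t/(\lambda n)}=\min_{f\in\mathcal H_K}\ \lambda\|f\|^2+\frac1n\sum_{t=1}^n(f(x_t)-y_t)^2 .$$
The right side equals $D^\star+P_n\zeta^2$. By Lemma 3(a), $P_n\zeta^2\le2\sigma^2+8\epsilon$ with probability at least $1-e^{-\eta}$. Writing $g_t=T\circ f_{t,\lambda}$, we obtain
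$$\frac1n\sum_{t=1}^n\ell_{g_{t-1}}(x_t,y_t)\le\Big(1+\frac1{\lambda n}\Big)D^\star+\frac{P_n\zeta^2}{\lambda n}\le60\epsilon .$$
Applying Lemma 3(b) conditionally on $S_{t-1}$ at each step shows that
$$\mathbb E\exp\sum_{t=1}^n\Big(\frac{\mathcal E(g_{t-1})}{64}-\frac{\ell_{g_{t-1}}(x_t,y_t)}{32}\Big)\le1 .$$
So, outside one more event of probability $e^{-\eta}$, we have $\frac1n\sum_t\mathcal E(g_{t-1})\le120\epsilon+64\eta/n\le C\epsilon$. ∎

## Appendix C. Proof of Theorem 3

*Lower bounds.* By Jensen's inequality, we may replace a predictor that randomizes at test time by its mean. Set
$$\epsilon=r_n(\sigma)/8,\qquad \mu=\epsilon^{1/\gamma},\qquad m=\lfloor n\epsilon\rfloor,\qquad p=\max\{\mu,1/(4n)\},\qquad \tau=(4np)^{-1/2}\le1 .$$
For $n\ge C$ we have $m\ge n\epsilon/2$. Take $m$ points $s_i$ of mass $p$ each, and put the remaining mass on a point with label $0$. Let $K(s_i,s_i)=\mu/p$, and let all other kernel values be zero. At $s_i$, the label is $\pm1$ with mean $\omega_i\tau$, where $\omega\in\{\pm1\}^m$.

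The only nonzero eigenvalue of $L_K$ is $\mu$, with multiplicity $m$. Since $\epsilon\le\epsilon_n$,
$$\operatorname{Tr}[L_K^b]\le n\epsilon^{1+b/\gamma}\le1,\qquad \|L_K^{-\beta}f_\rho\|_\rho^2=\frac{m}{4n\epsilon}\le1.$$
If $p=1/(4n)$, then $mp\le1/4$ and $\tau=1$, so there is no noise. Otherwise $n^{-\gamma}<4\epsilon$, and the definition of $r_n(\sigma)$ gives $4\epsilon\le(\sigma^2/n)^{\gamma/(\gamma+1)}$. The Bayes risk is then at most $mp\le n\epsilon^{1+1/\gamma}\le\sigma^2/4$. In both cases the problem is well defined and belongs to $\mathcal P_\sigma$.

Draw $\omega$ uniformly. Let $P,P'$ be the laws of the sample under two sign vectors that differ in one coordinate. Then
$$\int\sqrt{dP\,dP'}=\big(1-p+p\sqrt{1-\tau^2}\big)^n\ge(1-p\tau^2)^n\ge\tfrac34 .$$
By Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$, the sign of the prediction at $s_i$ differs from $\omega_i$ with probability at least $1/8$. So at least $m/16$ signs are wrong with probability at least $1/16$. Each wrong sign costs at least $p\tau^2=1/(4n)$. For some $\omega$, the excess risk is therefore at least $c\,r_n(\sigma)$ with probability at least $1/16$.

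For the logarithmic term, use the same construction with $m=\tau=1$ and $\mu=p=\ln(1/\delta)/(4n)\le1/4$. This problem is in $\mathcal P_0$. The point $s_1$ is missed with probability $(1-p)^n\ge\sqrt\delta$. For one of the two signs, the excess risk is then at least $p$ with probability at least $\sqrt\delta/2>\delta$.

*Upper bound.* Take $\lambda=n^{-1/(\gamma+b)}$, so that $\lambda^\gamma=\lambda^{-b}/n=\epsilon_n$. Predict with $\hat g=\mathbb E_{\hat Q}\,g_\xi$, where
$$d\hat Q(\xi)\propto\exp\Big(-\frac1{32}\sum_{i=1}^n(g_\xi(x_i)-y_i)^2\Big)\,d\Pi(\xi).$$
The measure $\hat Q$ minimizes the right side of (4), so that side is at most its value at $Q=Q_{h_\lambda}$.

For this $Q$, let $X=\mathbb E_Q\ell_{g_\xi}$. By (3) and Lemma 5,
$$\mathbb EX\le\|h_\lambda-f_\rho\|_\rho^2+\mathbb EW\le17\epsilon_n,\qquad \mathrm{KL}(Q\|\Pi)\le Cn\epsilon_n.$$
Lemma 3(b) gives $P_nX\le\frac32\mathbb EX+32\eta/n$ with probability at least $1-e^{-\eta}$. Take $\eta=\ln(2/\delta)$ and use $\mathcal E(\hat g)\le\mathbb E_{\hat Q}\mathcal E(g_\xi)$. ∎

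## Appendix D. Proof of Corollary 1

Put $\alpha=(n^\gamma\epsilon_n)^\kappa$, so that $\delta_n=\min\{1,\alpha\}$, and define
$$\psi(x):=\Psi_n\big((x/n)^\gamma\big)=\min\{1,\alpha x^{-\gamma\kappa}\}\,e^{-x}.$$
We have $q_n(\delta)=(x_\delta/n)^\gamma$, with $x_\delta$ as follows. Let $A\ge2$.

- If $\delta\ge\delta_n$, then $x_\delta=(\alpha/\delta)^{1/(\gamma\kappa)}\le1$. Here $\psi(Ax_\delta)\le A^{-\gamma\kappa}\delta$ and $\psi(x_\delta/A)\ge e^{-1}\min\{1,A^{\gamma\kappa}\delta\}$.
- If $\delta<\delta_n$, then $x_\delta=\ln(e\delta_n/\delta)\ge1$. Here $\psi(Ax_\delta)\le\delta_ne^{-Ax_\delta}\le e^{-A}\delta$. Using $x^{-\gamma\kappa}\ge c\,e^{-x/2}$, we also get $\psi(x_\delta/A)\ge c\min\{\sqrt\delta,A^{\gamma\kappa}\delta\}$.

So for any constant $B$, taking $A$ large and then $\delta$ small enough gives
$$\Psi_n\big(A^\gamma q_n(\delta)\big)\le\delta/B,\qquad \Psi_n\big(A^{-\gamma}q_n(\delta)\big)\ge B\delta.\tag{5}$$

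*Lower bound.* By Theorem 1(i), a fit-then-truncate algorithm has excess risk at least $\epsilon/3$ with probability at least $\frac c3\Psi_n(C\epsilon)$. Take $\epsilon$ to be a small constant multiple of $q_n(\delta)$. This is admissible for $n\ge C$, because $\min\{\epsilon_n,n^{-\gamma}\}\le q_n(\delta)\le2$. By (5), the probability exceeds $\delta$. Theorem 3 supplies the term $r_n(\sigma)$.

*Upper bound.* Let $\epsilon=r_n(\sigma)+A^\gamma q_n(\delta)$. If $r_n(\sigma)=\epsilon_n$, take $\lambda=(n\epsilon)^{-1/b}$. Then $\lambda^\gamma\le\epsilon$, and Theorem 2(i) together with (5) gives the claim.

Otherwise $r_n(\sigma)=(\sigma^2/n)^{\gamma/(\gamma+1)}+n^{-\gamma}<\epsilon_n$, so $\delta_n=1$. Then $\lambda=\epsilon^{1/\gamma}$ satisfies the conditions of Theorem 2(ii), and $\Psi_n(\epsilon,\lambda)\le e^{-Ax_\delta}\le e^{-A}\delta$. A large constant $A$ gives the claim. ∎

## Appendix E. Proof of Corollary 2

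*Part (i).* Constants in this part may depend on $r$. Fix $\beta'\in(\beta,r/2)$. For $i\ge i_0$, let block $i$ be the problem of Theorem 1(i) with exponents $(\beta',b/2)$, sample size $2^i$ and accuracy $\alpha_i=2^{-(i-1)r}$.

Since $2^i\alpha_i^{1/(2\beta')}\to0$, for large $i_0$ every block has $J=k_1=1$, and its event $\Omega$ has probability at least $2^{-Ci}$. Its non-null points have total mass at most $C\alpha_i$. Consequently its eigenvalues are also at most $C\alpha_i$.

Multiply the kernel of block $i$ by $1/i$. Place the non-null points of all blocks, with their masses and labels, along a sequence decreasing to $o=0$ in $[0,1]$. Give $o$ the remaining mass and the label $0$. Let the kernel vanish at $o$ and between different blocks. It is continuous, because $K(x,x)\to0$ as $x\to o$ and all other points are isolated.

Block $i$ contributes at most $(C\alpha_i)^{b/2}$ to $\operatorname{Tr}[L_K^b]$, and at most $i^{2\beta}(C\alpha_i)^{2(\beta'-\beta)}$ to $\|L_K^{-\beta}f_\rho\|_\rho^2$. Both series sum to at most $1$ for large $i_0$, so the combined problem is in $\mathcal P_0$.

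Let $2^{i-1}\le n\le2^i$. Replacing every sample outside block $i$ by $(o,0)$ produces an i.i.d. sample $S'$ of size $n$ from block $i$. KRR decouples across blocks, so for every $\lambda$ its restriction to block $i$ lies in $\mathcal F(S')$. This set is unchanged by scaling the kernel. By Theorem 1(i), with probability at least $2^{-Ci}$ the excess risk is at least $\alpha_i\ge n^{-r}$ for all $\lambda$.

*Part (ii).* In the construction of Section 3.1, the bound on $\epsilon$ gives
$$8m^2/M_0=8n^2u^{1+1/\gamma}/c_0\le1.$$
Hence $k\le1$ and $J=k_1=1$. Increase $A_1$ from $2\sqrt m$ to $2m$, keeping $w_1$ fixed and $p_1=w_1/A_1^2$. Then $K(z_1,z_1)\le8m^2/M_0\le1$, and the rest of Lemma 1 is unchanged. The bound of Lemma 2 is divided by $m\asymp n\epsilon$.

On $\Omega$, the modified training condition gives $\phi(f(z_1))\le\frac m2\phi(1)$. By convexity, $\phi(z)\ge m\phi(1)$ whenever $|z|\ge m$. Therefore $2m|\theta_1-\theta_0|=|f(z_1)|\le m$, which is (2). The proof ends as for Theorem 1(i). ∎
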